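# ON THE FITZPATRICK FUNCTION OF THE DUALITY MAPPING AND ALMOST DAUGAVET NORMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Burachik and Fitzpatrick showed that the Fitzpatrick function of the duality mapping $J$ of a real Banach space satisfies $\Phi_J(x,x^*)\le(\|x\|+\|x^*\|)^2/4$, and left open whether equality can hold everywhere. We observe that it does exactly when the space has the Daugavet property, which no reflexive space has. Our main result is that this obstruction disappears once an arbitrarily small relative error is allowed, even in finite dimensions. Given $\varepsilon>0$ and $r\in\mathbb N$, every separable real Banach space of sufficiently large dimension, finite or infinite, has an equivalent norm for which the bound is attained everywhere up to the factor $1-\varepsilon$, and for which $\|I+A\|\ge 1+(1-\varepsilon)\|A\|$ whenever $A$ has rank at most $r$. In particular, in every sufficiently large finite dimension there is a normed space in which all projections onto hyperplanes have norm at least $2-\varepsilon$. We also obtain an ultraproduct of finite-dimensional spaces with the Daugavet property.

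2020 *Mathematics Subject Classification.* 46B04, 46B07, 47H05.

*Key words and phrases.* Fitzpatrick function, duality mapping, Daugavet property, projection constants, renorming, graphs of large girth.

## 1. Introduction and Motivation

Let $X\ne\{0\}$ be a real Banach space, and let $T:X\rightrightarrows X^*$ be maximal monotone, with graph $G(T)$. Write $\mathcal F(T)$ for the set of closed convex functions on $X\times X^*$ which majorize the duality product and agree with it on $G(T)$. Fitzpatrick [10] showed that this set has a least member, namely

$$\Phi_T(x,x^*)=\sup_{(y,y^*)\in G(T)}\ \langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle .\tag{1}$$

For the normalized duality mapping $J$, Burachik and Fitzpatrick [7, Proposition 4.1] proved the estimate

$$\Phi_J(x,x^*)\le\beta(x,x^*):=(\|x\|+\|x^*\|)^2/4,\tag{2}$$

and remarked that they knew no space in which it is an identity. The examples at hand are far from that. In a Hilbert space $\Phi_J(x,-x)=0$. In $c_0$, the formula of [7, Theorem 4.1] gives $\Phi_J=\beta/9$ at $(-2e_1,e_1)$. Our purpose is to find out when (2) is an identity, and when it can be made nearly one.

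The first question has a short answer. We have $\Phi_J=\beta$ if and only if every rank-one operator $A$ on $X$ satisfies the *Daugavet equation*

$$\|I+A\|=1+\|A\|.\tag{3}$$

This happens in $C[0,1]$ and $L_1[0,1]$. It is a severe restriction, since such a space contains $\ell_1$ and fails the Radon–Nikodým property [11, 14].

The second question is the main subject of this work. We prove that, for $0<\varepsilon<1$ and $r\in\mathbb N$, there is a number $N$ such that every separable space of dimension at least $N$ has an equivalent norm with

$$\Phi_J\ge(1-\varepsilon)\beta,\qquad\quad \|I+A\|\ge1+(1-\varepsilon)\|A\|\quad\text{whenever }\operatorname{rank}A\le r.\tag{4}$$

The substantial case is that of finite dimension. The classical proof of (3) in $C[0,1]$ alters a function on an interval much shorter than the scale on which another function varies, and a finite-dimensional space has no unlimited supply of finer scales. We replace scales by steps along walks in a finite graph, and discount the past. Walks with different pasts must then merge. We control the merging by a nested system of graphs of large girth.

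The closest earlier results that we know are the following. Benyamini and Lin [1] obtained a weak form of (3) for compact operators on $L_p[0,1]$, $1<p<\infty$, $p\ne2$, and Boyko and Kadets [6] recovered (3) from it as $p\to1$. These results depend on the absence of atoms. Finet, Martín and Payá [9] showed that a large class of spaces, including the separable ones, can be renormed with numerical index close to one. This bounds the larger of $\|I+A\|$ and $\|I-A\|$ from below, while (4) bounds both.

In finite dimensions, Bosznay and Garay [5] showed that a generic norm admits no nontrivial norm-one projections of rank greater than one, and asked for quantitative versions. For projections onto hyperplanes, Kobos [12] constructed $n$-dimensional spaces, $n\geq4$, with the uniform lower bound $1+(8(n+3)^5)^{-30(n+3)^2}$; see also [13]. All such bounds known to us tend to $1$ as $n\to\infty$. It follows from (4) that the optimal bound tends to $2$, which matches Bohnenblust's upper bound $2-2/n$ [3] in the limit.

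Section 2 collects notation and the results that we quote. Section 3 characterizes equality in (2) and reduces (4) to a geometric property. Section 4 contains the finite-dimensional construction. Section 5 treats infinite-dimensional separable spaces and assembles the main theorem.

## 2. Preliminaries

All spaces are real. The closed unit ball and the unit sphere of $X$ are denoted by $B_X$ and $S_X$. Put

$$\Pi(X):=\{(u,u^*)\in S_X\times S_{X^*}\mid\langle u,u^*\rangle=1\}.$$

Then $G(J)=\{(tu,tu^*)\mid t\ge0,\ (u,u^*)\in\Pi(X)\}$. We use three classical facts.

**(F1)** *The Bishop–Phelps–Bollobás theorem* [4]. For every $\gamma>0$ there is $\eta(\gamma)\in(0,\gamma]$, independent of $X$, such that each $(u,u^*)\in B_X\times B_{X^*}$ with $\langle u,u^*\rangle\ge1-\eta(\gamma)$ is within distance $\gamma$, in both coordinates, of a point of $\Pi(X)$.

**(F2)** *Free groups are residually finite.* Hence, for all $b,g\in\mathbb N$, some finite group has elements $s_1,\dots,s_b$ which satisfy no nontrivial reduced relation of length at most $g$.

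**(F3)** *Dvoretzky's theorem* [8]. For every $n$, each infinite-dimensional normed space contains vectors $v_1,\dots,v_n$ with $\frac12\|t\|_2\le\|\sum t_iv_i\|\le\|t\|_2$ for all $t\in\mathbb R^n$.

**Definition 2.1.** The space $X$ has the *Daugavet property* when (3) holds for every bounded rank-one operator $A:X\to X$.

The next condition is an approximate form of the usual geometric descriptions of this property [11, 14].

**Definition 2.2.** Let $\eta>0$ and $r\in\mathbb N$. The space $X$ has *property* $D(\eta,r)$ when, for all $x\in S_X$, $y\in B_X$ and $a_1,\dots,a_r\in B_{X^*}$, there is $u\in B_X$ such that

$$\|x+u\|\ge2-\eta\qquad\text{and}\qquad|\langle u-y,a_j\rangle|\le\eta\quad(1\le j\le r).$$

## 3. The case in which $\Phi_J=\beta$

Insert the description of $G(J)$ in (1) and maximize over $t\ge0$. Since $\Pi(X)=-\Pi(X)$, we obtain

$$\Phi_J(x,x^*)=\frac14\Big(\sup_{(u,u^*)\in\Pi(X)}\ \langle x,u^*\rangle+\langle u,x^*\rangle\Big)^2.\tag{5}$$

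In view of (5), the following theorem is essentially a translation of the characterization of the Daugavet property by slices in [11].

**Theorem 3.1.** *The identity $\Phi_J=\beta$ holds on $X\times X^*$ if and only if $X$ has the Daugavet property.*

*Proof.* By (5), $\Phi_J=\beta$ means that, for all $x\in S_X$ and $x^*\in S_{X^*}$, there are pairs $(u,u^*)\in\Pi(X)$ with both $\langle x,u^*\rangle$ and $\langle u,x^*\rangle$ arbitrarily close to $1$.

Assume this condition, and write a rank-one operator as $A=\|A\|\langle\cdot,x^*\rangle x$ with $x,x^*$ of norm one. Then

$$\|I+A\|\ge\langle u+Au,u^*\rangle=1+\|A\|\langle u,x^*\rangle\langle x,u^*\rangle,$$

and (3) follows.

Conversely, assume the Daugavet property. Fix $x\in S_X$, $x^*\in S_{X^*}$ and $0<\gamma<1$, and let $\eta=\eta(\gamma)$. Applying (3) to $\langle\cdot,x^*\rangle x$, we find $y\in B_X$ and $y^*\in B_{X^*}$ with

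$$\langle y,y^*\rangle+\langle y,x^*\rangle\langle x,y^*\rangle\ge2-\eta .$$

After changing the signs of both $y$ and $y^*$ if necessary, the three pairings are all at least $1-\eta$. By (F1), some $(u,u^*)\in\Pi(X)$ satisfies $\langle x,u^*\rangle\ge1-2\gamma$ and $\langle u,x^*\rangle\ge1-2\gamma$. □

**Proposition 3.1.** *For each $\varepsilon\in(0,1)$ there is $\eta>0$ with the following properties.*

(a) *For every $r\in\mathbb N$ there is $r'\in\mathbb N$ such that every space with $D(\eta,r')$ satisfies* (4).

(b) *If $X$ has $D(\eta,r')$ for all $r'$, then $\|I+A\|\ge1+(1-\varepsilon)\|A\|$ for every compact operator $A$ on $X$.*

*Proof.* Let $\gamma=\varepsilon/7$ and $\eta=\eta(\gamma)$. Suppose that $X$ has $D(\eta,r')$, and let $x,y,a_j,u$ be as in Definition 2.2. A norming functional of $x+u$ is at least $1-\eta$ at both $x$ and $u$. So (F1) provides a pair, again called $(u,u^*)$, with

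$$(u,u^*)\in\Pi(X),\qquad\langle x,u^*\rangle\ge1-2\gamma,\qquad|\langle u-y,a_j\rangle|\le2\gamma\quad(j\le r').\tag{6}$$

Given $x\in S_X$ and $x^*\in S_{X^*}$, take $a_1=x^*$ and choose $y$ with $\langle y,x^*\rangle\ge1-\gamma$. Then $\langle u,x^*\rangle\ge1-3\gamma$. By (5), for all $s,t\ge0$,

$$\Phi_J(sx,tx^*)\ge(1-3\gamma)^2(s+t)^2/4\ge(1-\varepsilon)\beta(sx,tx^*).$$

Now let $\|A\|=1$, and suppose that $A^*(B_{X^*})$ contains a $\gamma$-net $a_1,\dots,a_{r'}$. If $\operatorname{rank}A\le r$, this holds for any $r'\ge(1+2/\gamma)^r$. If $A$ is compact, it holds for some $r'$. Choose $y\in B_X$ with $\|Ay\|\ge1-\gamma$, and put $x=Ay/\|Ay\|$. From (6) and $\|u-y\|\le 2$ we get $\|A(u-y)\|\le4\gamma$. Hence

$$\langle Au,u^*\rangle\ge(1-\gamma)(1-2\gamma)-4\gamma\ge1-\varepsilon .$$

Therefore $\|I+tA\|\ge\langle u+tAu,u^*\rangle\ge1+(1-\varepsilon)t$ for all $t\ge0$. □

## 4. A finite-dimensional construction

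A *walk* in a directed graph is a sequence of edges, each of which starts where the preceding one ends. Its length is the number of its edges, and vertices count as walks of length zero. Concatenation is written by juxtaposition. *Cycles* are always taken in the underlying undirected graph, where loops and double edges count as cycles.

**Lemma 4.1.** *Let $k,m,M,g\ge2$ be integers. There are a finite directed graph $\mathcal G$, whose edges are coloured by $\mathbb Z_k$, and a collection of walks of length at most $M$, called* words*, with the following properties.*

(a) *Every vertex and every edge is a word, and every subwalk of a word is a word.*

(b) *If $w$ is a word of length less than $M$, then the set $L(w)$ of edges $a$ such that $aw$ is a word is nonempty. The set $R(w)$ of edges $b$ such that $wb$ is a word contains at least $m$ edges of each colour.*

(c) *For a word $w$ of length at most $M-2$, let $H(w)$ be the bipartite graph with sides $L(w)$ and $R(w)$ in which $a$ and $b$ are adjacent when $awb$ is a word. Neither $\mathcal G$ nor any $H(w)$ has a cycle of length at most $g$.*

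*Proof.* For each positive multiple $n$ of $k$, use (F2) to choose a finite group $\Lambda_n$ with elements $s_1,\dots,s_n$ satisfying no nontrivial reduced relation of length at most $g$. Let $K_n$ be the bipartite graph whose two sides are copies of $\Lambda_n\times\mathbb Z_k$, and in which the left vertex $(\xi,c)$ is joined to the right vertices $(\xi s_i,c+i)$, $1\le i\le n$. Colour each right vertex by its second coordinate.

All degrees in $K_n$ equal $n$, and each left vertex has $n/k$ neighbours of each colour. A cycle in $K_n$ yields a reduced relation $s_{i_1}s_{i_2}^{-1}s_{i_3}\cdots=1$ of the same length, so its length exceeds $g$.

Put $n_{M-1}=km$ and $n_j=k|\Lambda_{n_{j+1}}|$ for $j=M-2,\dots,0$. These numbers are multiples of $k$ and are at least $km$. Let $\mathcal G$ have vertex set $\Lambda_{n_0}$, with an edge of colour $i\bmod k$ from $\xi$ to $\xi s_i$ for each $\xi$ and each $i\le n_0$. It has no cycle of length at most $g$. Declare all its vertices and edges to be words.

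Let $j\le M-2$. Suppose that the words of length at most $j+1$ have been defined and satisfy (a). Suppose also that every word $w$ of length $j$ has $|L(w)|=|R(w)|=n_j$, with the colours equally represented in $R(w)$. This is the situation for $j=0$. For each such $w$, identify $L(w)$ and $R(w)$ with the left and right sides of $K_{n_{j+1}}$, preserving colours on the right. Declare $awb$ to be a word when $a$ and $b$ are adjacent. Then (a) persists, and $H(w)$ is a copy of $K_{n_{j+1}}$.

A word of length $j+1$ can be written as $aw$ and also as $w'b$. Its right extensions are the neighbours of $a$ in $H(w)$, and its left extensions are the neighbours of $b$ in $H(w')$. So it has $n_{j+1}$ extensions on each side, with equally represented colours on the right. This completes the induction. □

**Theorem 4.1.** *Let $k\ge8$ and $m\ge2$ be integers, and put $\delta=1/k$. There is a finite-dimensional normed space $X$, with $\dim X\ge2$, such that for all $x\in S_X$ and $y\in B_X$ there exist $y_1,\dots,y_m\in X$ satisfying*

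(i) $\|y_i\|\le1+8\delta$ *for all $i$;*

(ii) $\|x+y_i\|\ge2-6\delta$ *for all $i$;*

(iii) $\big\|\sum_it_i(y_i-y)\big\|\le4\max_i|t_i|$ *for all $t\in\mathbb R^m$.*

*Proof.* Put $\lambda=1-\delta^2$, choose $M\ge2$ with $\lambda^M\le\delta$, and let

$$D=4Mk,\qquad g=(2D+3)M.$$

Apply Lemma 4.1. Let $V$ be the vertex set of $\mathcal G$ and $\mathcal W$ the set of words of length $M$.

A *history* is a left-infinite walk $p=(\dots,e_{-1},e_0)$ all of whose subwalks of length at most $M$ are words. By Lemma 4.1(b), every word is the final part of a history. Likewise, every history can be prolonged to a history by at least $m$ different edges of each colour.

Define

$$X:=\Big\{h:V\times\mathbb Z_k\to\mathbb R\ \Big|\ \sum_{c\in\mathbb Z_k}h(z,c)=0\ \text{ for all }z\in V\Big\}.$$

For an edge $e$ of colour $c$ starting at $z$, write $h(e):=h(z,c)$. Put

$$S_p(h):=\sum_{j\ge0}\lambda^jh(e_{-j}),\qquad\|h\|:=\sup_p|S_p(h)|,$$

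where $p$ runs over all histories. If $pe$ is a history, then

$$S_{pe}(h)=\lambda S_p(h)+h(e).\tag{7}$$

Hence $|h(z,c)|\le2\|h\|$ for all $z$ and $c$, and $\|\cdot\|$ is a norm.

For $q=(e_1,\dots,e_M)\in\mathcal W$, let $S_q(h):=\sum_{j=1}^M\lambda^{M-j}h(e_j)$. Since $S_{pq}=\lambda^MS_p+S_q$ whenever $pq$ is a history, we have

$$(1-\delta)\|h\|\le\max_{q\in\mathcal W}|S_q(h)|\le(1+\delta)\|h\|.\tag{8}$$

Fix $x\in S_X$ and $y\in B_X$. Replacing $(x,y)$ by $(-x,-y)$ if necessary, we may choose a history $p$ with $S_p(x)\ge\lambda$. Let $C$ be the walk formed by the last $M$ edges of $p$. Denote its vertices by $z_0,\dots,z_M$ and its edges by $c_1,\dots,c_M$, so that $c_j$ goes from $z_{j-1}$ to $z_j$. Every walk of length at most $g$ has distinct vertices, so $C$ is a path. We proceed in four steps.

(Step 1.) There are $m$ branches leaving $z_M$ on which $x$ nearly attains its norm.

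(Step 2.) These branches are far from each other once $C$ is removed.

(Step 3.) For each branch, the restriction of $y$ to $C$ has an extension of norm nearly one which peaks on that branch.

(Step 4.) These extensions can be glued to $y$.

*Proof of Step 1.* Choose a colour $c$ with $x(z_M,c)\ge0$. Choose distinct edges $v_1,\dots,v_m$ of that colour such that each $pv_i$ is a history, and let $z_i'$ be the end vertex of $v_i$. By (7), $S_{pv_i}(x)\ge\lambda^2$.

Consider the $k$ numbers $\lambda S_{pv_i}(x)+x(z_i',c')$, $c'\in\mathbb Z_k$. Each is the value of $x$ on a history, and so is at most $1$. Their mean is $\lambda S_{pv_i}(x)\ge\lambda^3\ge1-3\delta^2$. Hence each is at least $1-3k\delta^2$. That is,

$$S_{pv_ie}(x)\ge1-3\delta\quad\text{whenever }pv_ie\text{ is a history}.\tag{9}$$

*Proof of Step 2.* Call two vertices outside $C$ *linked* if they lie on a common word of $\mathcal W$. This word is allowed to pass through $C$. Let $d$ be the resulting graph distance, possibly infinite, on the vertices outside $C$. We claim that

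$$d(z_i',z_j')>2D\qquad(i\ne j).\tag{10}$$

Otherwise, a chain of at most $2D$ words links $z_i'$ to $z_j'$. Together with $C$, $v_i$ and $v_j$, these words form a connected subgraph $U$ of $\mathcal G$ with at most $(2D+1)M+2\le g$ edges. So $U$ is a tree. Delete the vertices of $C$ from $U$. Each remaining component is attached to $C$ by exactly one edge, which we call the *port* of the vertices in that component. A port either enters $C$ or leaves $C$. The ports of $z_i'$ and $z_j'$ are $v_i$ and $v_j$.

Suppose that two vertices on one word of the chain have different ports. Then that word contains a subword $awb$, where $a$ and $b$ are the two ports, $a$ enters $C$ at $z_s$, $b$ leaves $C$ at $z_t$, and $w$ is the part of $C$ from $z_s$ to $z_t$. Here $0\le t-s\le M-2$, and $a,b$ are adjacent in $H(w)$. We call $\{a,b\}$ a *move* with *label* $[s,t]$. After removing repetitions, we obtain a sequence of distinct ports which leads from $v_i$ to $v_j$ in at most $2D$ moves.

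Among the labels of these moves, choose $[s,t]$ with $t-s$ minimal, and let $w$ be the corresponding part of $C$. Take a maximal run of consecutive moves with this label. It is a path in $H(w)$ with distinct ends, and none of its vertices is an edge of $C$. There are two cases for an end of this run.

- Case 1. The end is a port $b$ which leaves $C$ at $z_t$. If $b$ is $v_i$ or $v_j$, then $t=M$, $s\ge2$, and $c_swb$ is a word because $pb$ is a history. Otherwise $b$ belongs to a move outside the run, with a label $[s',t]$, $s'\ne s$. Minimality gives $s'<s$, so $c_swb$ is a subword of the word defining that move. In both situations, $b$ is adjacent to $c_s$ in $H(w)$.
- Case 2. The end is a port $a$ which enters $C$ at $z_s$. It is neither $v_i$ nor $v_j$. So it belongs to a move outside the run, with a label $[s,t']$, and minimality gives $t'>t$. Thus $awc_{t+1}$ is a word, and $a$ is adjacent to $c_{t+1}$ in $H(w)$.

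If both ends fall under the same case, the run closes to a cycle of $H(w)$ through $c_s$ or through $c_{t+1}$. If they fall under different cases, it closes through both. Indeed, $c_s$ and $c_{t+1}$ are adjacent in $H(w)$, because $c_swc_{t+1}$ is a subwalk of $p$ of length at most $M$. The cycle has length at most $2D+3\le g$, contrary to Lemma 4.1(c). This proves (10).

*Proof of Step 3.* Fix $i$, and write $z_{M+1}=z_i'$, $c_{M+1}=v_i$ and $C_i=Cv_i$. For $0\le l\le M+1$, let $p_l$ be the history obtained from $pv_i$ by deleting its last $M+1-l$ edges. It ends at $z_l$. Put $\tau_l=S_{p_l}(y)$. Then

$$|\tau_l|\le1\quad(0\le l\le M+1),\qquad\tau_l=\lambda\tau_{l-1}+y(c_l)\quad(1\le l\le M+1).\tag{11}$$

Let $\Omega$ consist of $C_i$ and all other edges which end on $C_i$. We call the latter *entering edges*. Their starting vertices are distinct and lie outside $C_i$, since there are no short cycles. So $\Omega$ is a tree of diameter at most $M+3$.

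For $c\in\mathbb Z_k$, let $\sigma_c:\mathbb Z_k\to\mathbb R$ equal $1$ at $c$ and $-1/(k-1)$ elsewhere. Define $\hat y_i\in X$ by

$$\hat y_i(z,\cdot):=\begin{cases}y(z,\cdot)&\text{if }z\in\{z_0,\dots,z_M\},\\ (1-\lambda\tau_{M+1})\,\sigma_0&\text{if }z=z_{M+1},\\ \tau_l\,\sigma_c&\text{if an entering edge of colour }c\text{ goes from }z\text{ to }z_l,\\ 0&\text{otherwise.}\end{cases}$$

All values of $\hat y_i$ have modulus at most $2$. We claim that

$$|S_q(\hat y_i)|\le1+5\delta\qquad(q\in\mathcal W).\tag{12}$$

Let $q=(e_1,\dots,e_M)$. If two vertices of $q$ belong to $\Omega$, then the part of $q$ between them is contained in $\Omega$. Otherwise there would be a cycle of length at most $2M+3\le g$. In particular, if $q$ misses $C_i$, then it has at most one vertex in $\Omega$, and $|S_q(\hat y_i)|\le1$.

Suppose that $q$ meets $C_i$. Put $\alpha_0=\tau_l$ if $q$ starts at a vertex $z_l$, and $\alpha_0=0$ otherwise. Let $\alpha_j=\lambda\alpha_{j-1}+\hat y_i(e_j)$, so that

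$$S_q(\hat y_i)=\alpha_M-\lambda^M\alpha_0.$$

If $q$ does not start on $C_i$, it reaches $C_i$ through an entering edge, and $\hat y_i$ vanishes on all earlier edges of $q$. By the definition of $\hat y_i$ and (11), in either situation the running sum $\alpha_j$ equals $\tau_l$ whenever $q$ is at $z_l$.

If $q$ leaves $C_i$ at $z_l$ along an edge of colour $c$, the running sum becomes $\lambda\tau_l+\hat y_i(z_l,c)$. For $l\le M$, this is the value of $y$ on a prolongation of $p_l$ by some edge of colour $c$, so it lies in $[-1,1]$. For $l=M+1$, it equals $1$ when $c=0$, and it lies in $[-1-2/(k-1),\,1]$ when $c\ne0$. All later edges of $q$ start outside $\Omega$, so they only multiply the running sum by $\lambda$. Thus $|\alpha_M|\le1+4\delta$, and (12) follows.

*Proof of Step 4.* Put $\varphi_i=0$ on the vertices of $C$, and

$$\varphi_i(z):=\max\{0,\ 1-d(z,z_i')/D\}$$

at all other vertices. Define $y_i\in X$ by

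$$y_i(z,c):=y(z,c)+\varphi_i(z)\big(\hat y_i(z,c)-y(z,c)\big).$$

Let $q\in\mathcal W$. Let $\theta$ be the value of $\varphi_i$ at some vertex of $q$ outside $C$, and put $\theta=0$ if there is no such vertex. At all vertices of $q$ outside $C$ we have $|\varphi_i-\theta|\le1/D$ and $|\hat y_i-y|\le4$. At the vertices of $C$ we have $\hat y_i=y$. Therefore

$$\big|S_q(y_i)-(1-\theta)S_q(y)-\theta S_q(\hat y_i)\big|\le4M/D=\delta .$$

By (8) and (12), it follows that $|S_q(y_i)|\le1+6\delta$. Using (8) again, $\|y_i\|\le(1+6\delta)/(1-\delta)\le1+8\delta$. This is (i).

Next, choose an edge $e$ of colour $0$ such that $pv_ie$ is a history, and let $q$ be the word formed by its last $M$ edges. These edges start at $z_2,\dots,z_M,z_i'$, where $y_i=\hat y_i$. The computation in Step 3 gives $S_q(y_i)=1-\lambda^M\tau_2\ge1-\delta$. Hence

$$S_{pv_ie}(y_i)\ge1-\delta-\lambda^M\|y_i\|\ge1-3\delta .$$

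Adding (9), we obtain (ii).

Finally, by (10), no word of $\mathcal W$ meets the supports of two different functions $\varphi_i$. So for each $q\in\mathcal W$, at most one of the numbers $S_q(y_i-y)$ is nonzero, and its modulus is at most $2+7\delta\le3$. Now (8) gives (iii), since $3/(1-\delta)\le4$. □

**Corollary 4.1.** *For all $\eta>0$ and $r\in\mathbb N$, and for every sufficiently large $n$, there is an $n$-dimensional normed space with property $D(\eta,r)$.*

*Proof.* Take $k\ge8$ with $\delta=1/k\le\eta/42$, let $m=4(r+1)k$, and let $X$ be given by Theorem 4.1. We first check that $X$ has $D(14\delta,r+1)$. Let $x\in S_X$, $y\in B_X$ and $a_0,\dots,a_r\in B_{X^*}$. By (iii), $\sum_i|\langle y_i-y,a_j\rangle|\le4$ for each $j$. So some index $i$ satisfies $|\langle y_i-y,a_j\rangle|\le\delta$ for all $j$. The vector $u=y_i/(1+8\delta)$ belongs to $B_X$ and is within $8\delta$ of $y_i$, so it has the required properties.

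Now let $Y=\ker a_0$, where $a_0\in S_{X^*}$, and choose $e\in S_X$ with $\langle e,a_0\rangle=1$. Given $x\in S_Y$, $y\in B_Y$ and $a_1,\dots,a_r\in B_{Y^*}$, extend the functionals to $X$ with the same norms and take $u$ as above. Then $|\langle u,a_0\rangle|\le14\delta$. The vector $(u-\langle u,a_0\rangle e)/(1+14\delta)$ belongs to $B_Y$ and is within $28\delta$ of $u$. Hence $Y$ has $D(42\delta,r)$.

Thus $X$ and $Y$ both have $D(\eta,r)$. This property passes to finite $\ell_\infty$-sums: it suffices to modify $y$ in one summand in which $x$ has norm one. Since $\dim X$ and $\dim Y$ are consecutive positive integers, sums of copies of $X$ and $Y$ realize all sufficiently large dimensions. □

Ultraproducts with the Daugavet property were studied in [2]. Theorem 4.1 shows that the factors may be taken finite-dimensional.

**Corollary 4.2.** *Some ultraproduct of finite-dimensional normed spaces has the Daugavet property, and hence satisfies $\Phi_J=\beta$.*

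*Proof.* For $k\ge8$, let $X_k$ be the space of Theorem 4.1 with $m=k$. Let $Z$ be the ultraproduct of these spaces along a free ultrafilter. Given $x\in S_Z$ and $y\in B_Z$, apply the theorem to representatives in $S_{X_k}$ and $B_{X_k}$. We obtain a sequence $(y_i)$ in $B_Z$ with $\|x+y_i\|=2$ which satisfies (iii) for all finitely supported $t$. Then $\sum_i|\langle y_i-y,a\rangle|<\infty$ for every $a\in Z^*$, so $y_i\to y$ weakly. Hence $Z$ has $D(\eta,r)$ for all $\eta$ and $r$. The conclusion follows from Proposition 3.1 and Theorem 3.1. □

## 5. The family $\mathcal F(J)$ under renorming

In infinite dimensions there are always unused directions, and a direct argument is available. As in [9], we build the norm from biorthogonal systems.

**Proposition 5.1.** *Let $X$ be a separable infinite-dimensional Banach space, and let $0<\eta<1$. Then $X$ has an equivalent norm with property $D(\eta,r)$ for every $r$.*

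*Proof.* Denote the original norm and its dual norm by $|\cdot|$. Put $\kappa=\eta/5$, $\rho=1-\kappa$ and $R=6/\kappa$, so that $\rho(R+6)\le R$.

We begin with an observation. Let $E\subset X$ be a finite-dimensional subspace, let $W\subset X^*$ be finite, and let $n\in\mathbb N$. Then there is a biorthogonal system $(v_i,v_i^*)_{i\le n}$ such that

$$W\text{ annihilates each }v_i,\qquad v_i^*|_E=0,\qquad\Big|\sum t_iv_i\Big|\le\|t\|_2,\qquad|v_i^*|\le6.\tag{13}$$

To see this, enlarge $W$ by finitely many norm-one functionals which norm $E$ up to the factor $2$. For $e\in E$ and $v$ in the common kernel of the enlarged set, we have $|e|\le2|e+v|$, and hence $|v|\le3|e+v|$. Choose $v_1,\dots,v_n$ in this kernel by (F3). The functionals $e+\sum t_jv_j\mapsto t_i$ have norm at most $6$, and the Hahn–Banach theorem extends them to $X$.

We now construct increasing finite sets $V_n\subset X$ and $W_n\subset X^*$, starting with $V_1=W_1=\emptyset$, such that

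$$|u|\le R,\qquad|w|\le R,\qquad|\langle u,w\rangle|\le1\qquad(u\in V_n,\ w\in W_n).\tag{14}$$

Let $\|\cdot\|_n$ be the norm whose unit ball is the closed absolutely convex hull of $V_n\cup\{u:|u|\le1/R\}$. Then $R^{-1}|\cdot|\le\|\cdot\|_n\le R|\cdot|$, and $W_n$ lies in the corresponding dual unit ball. Let $(x_n,y_n)$ be a sequence in which every pair from a fixed countable dense subset of $X$ occurs infinitely often.

At stage $n$, put $\bar y=y_n/\max\{1,\|y_n\|_n\}$. Choose $\bar w$ in the dual unit ball of $\|\cdot\|_n$ with $\langle x_n,\bar w\rangle=\|x_n\|_n$, and let $\alpha=1-\langle\bar y,\bar w\rangle\in[0,2]$. Apply (13) with $E=\operatorname{span}(V_n\cup\{x_n,\bar y\})$ and $W=W_n\cup\{\bar w\}$. Obtain $V_{n+1}$ and $W_{n+1}$ by adjoining, respectively,

$$u_i=\rho(\bar y+\alpha v_i)\qquad\text{and}\qquad w_i=\rho(\bar w+v_i^*)\qquad(1\le i\le n).$$

The norm bounds in (14) persist by the choice of $R$. For $u\in V_n$ and $w\in W_n$, we have $\langle u,w_i\rangle=\rho\langle u,\bar w\rangle$ and $\langle u_i,w\rangle=\rho\langle\bar y,w\rangle$. Moreover, $\langle u_i,w_j\rangle$ equals $\rho^2$ for $i=j$, and $\rho^2\langle\bar y,\bar w\rangle$ for $i\ne j$. All these numbers lie in $[-1,1]$, so (14) persists.

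The norms $\|\cdot\|_n$ decrease to an equivalent norm $\|\cdot\|$. Its unit ball contains every $V_n$, and its dual unit ball contains every $W_n$. Let $x,y,a_1,\dots,a_r$ be as in Definition 2.2 for this norm. There are arbitrarily large $n$ with

$$\|x_n-x\|\le\kappa,\qquad\|y_n-y\|\le\kappa,\qquad\|y_n\|_n\le1.$$

At such a stage $\bar y=y_n$, and for every $i\le n$,

$$\|x+u_i\|\ge\langle x_n+u_i,w_i\rangle-\kappa\ge2\rho^2-\kappa\ge2-\eta .$$

By (13), $\sum_{i\le n}\langle v_i,a_j\rangle^2\le|a_j|^2\le R^2$ for each $j$. So, if $n\ge rR^2/\kappa^2$, some $i$ satisfies $|\langle v_i,a_j\rangle|\le\kappa$ for all $j$. For this $i$,

$$|\langle u_i-y,a_j\rangle|\le\|\rho y_n-y\|+2\kappa\le4\kappa\le\eta\qquad(1\le j\le r).\qquad\square$$

We can now state the main result.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ and $r\in\mathbb N$ there is $N\in\mathbb N$ with the following property. Every separable real Banach space $X$ with $N\le\dim X\le\infty$ has an equivalent norm for which*

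$$(1-\varepsilon)\frac{(\|x\|+\|x^*\|)^2}{4}\le\Phi_J(x,x^*)\le\frac{(\|x\|+\|x^*\|)^2}{4}\qquad(x\in X,\ x^*\in X^*),\tag{15}$$

*and for which every bounded operator $A$ of rank at most $r$ satisfies*

$$\|I+A\|\ge1+(1-\varepsilon)\|A\|.\tag{16}$$

*If $X$ is infinite-dimensional, the norm can be chosen so that* (16) *holds for all compact operators.*

*Proof.* Take $\eta<1$ and $r'$ from Proposition 3.1. An equivalent norm with $D(\eta,r')$ is supplied by Corollary 4.1 in all large finite dimensions. In infinite dimensions, Proposition 5.1 supplies one which works for all $r'$ at once. Now apply Proposition 3.1 and (2). □

**Corollary 5.1.** *For $n\ge2$, let $\mu_n$ be the supremum, over all $n$-dimensional real normed spaces $X$, of the least norm of a projection of $X$ onto a hyperplane. Then $\mu_n\to2$.*

*Proof.* If $P$ is a projection onto a hyperplane, then $P-I$ has rank one and norm at least one. For the norms of Theorem 5.1, (16) gives $\|P\|\ge2-\varepsilon$. On the other hand, in any space and for any $(u,u^*)\in\Pi(X)$, the projection $I-\langle\cdot,u^*\rangle u$ has norm at most $2$. □

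In a Hilbert space, the largest member of $\mathcal F(J)$ is infinite off $G(J)$. For the reflexive spaces obtained above, the whole family is confined, up to a small factor, between the two functions of [7, Corollary 4.2].

**Corollary 5.2.** *If $X$ is reflexive and satisfies* (15), *then every $h\in\mathcal F(J)$ satisfies*

$$(1-\varepsilon)\frac{(\|x\|+\|x^*\|)^2}{4}\le h(x,x^*)\le\frac{\max(\|x\|,\|x^*\|)^2}{1-\varepsilon}.$$

*Proof.* The lower bound holds because $h\ge\Phi_J$. Since $h$ agrees with the duality product on $G(J)$, formula (1) gives

$$h^*(x^*,x)\ge\Phi_J(x,x^*)\ge(1-\varepsilon)\beta(x,x^*).$$

By [7, Theorem 4.2], $\beta^*(x^*,x)=\max(\|x\|,\|x^*\|)^2$. Take conjugates in the displayed inequality. As $h^{**}=h$ and $\beta$ is homogeneous of degree two, we obtain the upper bound. □

**Remark 5.1.** By Theorem 3.1 and [11], one cannot take $\varepsilon=0$ in (15) for any norm on a space which does not contain $\ell_1$. Some restriction on the dimension is also necessary, since the bound $\mu_n\le2-2/n$ of [3] forces $N\ge2/\varepsilon$. We have not estimated the very large value of $N$ given by our construction, and Theorem 5.1 makes no assertion about nonseparable spaces.
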